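# Core-set exchange in distributed classification: a trichotomy governed by cographs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Core-set methods let a network train a large-margin classifier by exchanging a few training samples, however large the local data sets are. We determine which other classification problems can be solved in this way. For every class of binary classifiers and every fixed number of nodes, the deterministic communication needed to agree on a classifier consistent with $N$ samples is $\Theta(1)$, $\Theta(\log N)$ or $\Theta(N)$, counted in samples and bits. It is bounded exactly when the sign matrix of the class omits the adjacency pattern of some cograph. The same obstruction determines the number of communication phases up to an additive constant, and extends to real-valued classes with a margin. As consequences, weighted votes of a fixed number of decision stumps can be trained with communication independent of $N$, while half-planes require $\lfloor\log_2N\rfloor$ samples, which is tight up to a constant factor.

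## I. Introduction

When training data are too numerous to be collected in one place, one would like the nodes to exchange only the few samples that matter. Notarstefano [1] showed how to do this for minimum enclosing ball problems, which include kernel support vector machines. His nodes reach consensus over a directed, time-varying network while each keeps a core-set of $\lceil1/\epsilon\rceil$ samples, whatever the number and dimension of the data. That paper closes by proposing to extend the idea to other problems. Here we ask how far it extends: *which classification problems can be solved by exchanging a number of samples that does not grow with the data?*

Two lines of work bear on this question. The first concerns the existence of small summaries. Core-sets for balls [2] and the bases used in constraints consensus [3] are examples. Moran and Yehudayoff [4] proved that every class of finite VC dimension has a sample compression scheme of bounded size; see [5] for recent work on proper schemes. Existence is therefore not the obstacle. The difficulty is to find a summary when no node sees all the data, so we count the total exchange.

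The second line concerns communication. Balcan et al. [6] and Daumé et al. [7] gave bounded protocols in special cases, including classes with a finite mistake bound and intersection-closed classes such as boxes. They also obtained logarithmic bounds by boosting. The closest work is that of Kane, Livni, Moran and Yehudayoff [8], whose sample-exchange model we use. For half-planes they proved a lower bound that is logarithmic up to lower-order factors. Related bounds for linear programming appear in [9]. To our knowledge, the classes with bounded communication had not been characterized, and intermediate growth rates had not been excluded.

Our main result is a complete classification. First, we give a bounded protocol for every binary class whose sign matrix omits a *cograph*, that is, a graph built from single vertices by disjoint unions and joins. Second, we prove that a class containing all cographs forces the exchange of $\lfloor\log_2N\rfloor$ samples. Together these results leave only three growth rates. They concern communication only: local computation is unrestricted, and the number of nodes is fixed while the data grow.

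We borrow several ideas. Lemma IV.2 adapts fractional domination in tournaments [10], and Lemma IV.3 adapts the minimax and sparsification argument of [4]. The compactness step follows [11]. The lower bounds combine a recursive construction in the style of [8] with the use of Ramsey theory to make algorithms order-invariant [12].

Section II gives the model and Section III the cograph obstruction. Section IV presents the algorithm and Section V the lower bounds. Section VI proves the classification, and Section VII applies it.

## II. Distributed classification framework

Let $\mathcal F$ be a nonempty class of functions from a nonempty set $X$ to $[-1,1]$. We call it *binary* if all values are $\pm1$.

There are $n\ge2$ nodes. Node $i$ holds a finite, possibly empty set $S_i\subseteq X\times\{\pm1\}$ of samples, with $\sum_i|S_i|\le N$. The data are separable with a given margin $\gamma\in(0,1]$: some $f^*\in\mathcal F$ satisfies
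$$\ell f^*(x)\ge\gamma\qquad\text{for every sample }(x,\ell).$$
For binary classes we take $\gamma=1$. Hard-margin support vector classification is the case in which $X$ is the unit ball of the feature space and $\mathcal F$ consists of the linear functionals of norm at most one.

The nodes must agree on a classifier $h:X\to\{\pm1\}$ that labels all samples correctly. It need not belong to $\mathcal F$.

A *protocol* runs in phases. In each phase every node posts a nonempty word whose letters are bits or its own samples. The word depends on the node's data and on the *record* of earlier phases. The record also determines when to stop and which classifier to output. The *cost* is the worst-case total number of letters posted. We write $c(N)$ for the least cost of a correct protocol. Protocols are deterministic unless stated otherwise.

**Remark II.1 (Network implementation).** As in [1], let the communication digraph vary with time, with the union of its edges after any instant strongly connected. Nodes that know $n$ and their identifiers can flood the posted words and start a new phase once they hold all $n$ words of the current one. No common clock is needed. If flooding takes at most $D$ rounds, then $R$ phases take at most $RD$ rounds. $\square$

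## III. Cographs in classification problems

We say that $\mathcal F$ *realizes* a finite graph with margin $\gamma$ if each vertex $a$ can be assigned $f_a\in\mathcal F$ and $x_a\in X$ so that, for $a\ne b$,
$$f_a(x_b)\ge\gamma\ \text{ if $a,b$ are adjacent},\qquad f_a(x_b)\le-\gamma\ \text{ otherwise}.$$
Nothing is required of $f_a(x_a)$, and repetitions are allowed.

Write $[w]=\{1,\dots,w\}$. For distinct $a,b\in[w]^k$, let $\delta(a,b)$ be the first position in which they differ. Let $G_{k,w}$ be the graph on $[w]^k$ in which $a$ and $b$ are adjacent when $\delta(a,b)$ is odd.

Each $G_{k,w}$ is a cograph. Conversely, every cograph is an induced subgraph of some $G_{k,2}$, because $G_{k+2,2}$ contains both the join and the disjoint union of two copies of $G_{k,2}$. Define the *cograph depth*
$$\kappa_\gamma=\sup\{k\ge0:\ \mathcal F\text{ realizes }G_{k,w}\text{ with margin }\gamma\text{ for every }w\}.$$
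Thus $\kappa_\gamma=\infty$ exactly when all cographs are realized. For binary classes the margin is irrelevant and we write $\kappa$.

**Remark III.1.** A binary class that shatters $m$ points realizes every graph on $m$ vertices. The same holds with points and functions interchanged. Hence a binary class that does not realize $G_{k,w}$ has VC dimension and dual VC dimension less than $w^k$. $\square$

## IV. Core-set covering algorithm

Throughout this section, fix $0<\beta<\gamma$, $k\ge1$ and $w\ge2$ such that $\mathcal F$ does not realize $G_{k,w}$ with margin $\beta$.

### A. Definitions and preliminaries

Let $\rho(s)$ be the larger of the two Rademacher averages
$$\sup_{x_1,\dots,x_s}\mathbb E\sup_{f}\frac1s\sum_{i}\varepsilon_if(x_i),\qquad \sup_{f_1,\dots,f_s}\mathbb E\sup_{x}\frac1s\sum_i\varepsilon_if_i(x),$$
where the $\varepsilon_i$ are independent uniform signs.

**Assumption IV.1 (Uniform convergence).** $\rho(s)\to0$ as $s\to\infty$. $\square$

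For support vector classification, $\rho(s)\le s^{-1/2}$ in every dimension. For binary classes the assumption is automatic: Remark III.1 and the lemmas of Sauer and Massart give
$$\rho(s)\le\sqrt{2w^k\ln(s+1)/s}.\tag{1}$$

Set
$$\theta=w^{-2k},\qquad \psi(z)=\min\Big\{1,\max\Big\{0,\frac{\gamma-z}{\gamma-\beta}\Big\}\Big\},$$
and choose $s\ge2$ with $2\rho(s)/(\gamma-\beta)\le\theta/3$. Until the last step of the analysis, assume that $X$ and $\mathcal F$ are finite.

Let $\sigma=\pm1$. Symmetrization and contraction [13, Ch. 26] give, for independent copies $x_i$ of a random point $x$ and independent copies $f_i$ of a random function $f$,
$$\mathbb E\max_{f'\in\mathcal F}\Big[\mathbb E_x\psi(\sigma f'(x))-\frac1s\sum_{i=1}^s\psi(\sigma f'(x_i))\Big]\le\frac\theta3,\tag{2}$$
$$\mathbb E\max_{x'\in X}\Big[\frac1s\sum_{i=1}^s\psi(\sigma f_i(x'))-\mathbb E_f\psi(\sigma f(x'))\Big]\le\frac\theta3.\tag{3}$$

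Let $\mathcal V\subseteq\mathcal F$ and $U\subseteq X$. A *$(j,\sigma)$-pattern* in $(\mathcal V,U)$ is a family $(f_a,x_a)\in\mathcal V\times U$, indexed by $a\in[w]^j$, with
$$\sigma(-1)^{\delta(a,b)-1}f_a(x_b)\ge\beta\qquad(a\neq b).$$
If none exists, the pair is *$(j,\sigma)$-free*. By hypothesis, $(\mathcal F,X)$ is $(k,+1)$-free. A $(0,\sigma)$-pattern is an arbitrary element of $\mathcal V\times U$.

The first lemma lowers the depth by restricting the domain.

**Lemma IV.2 (Depth reduction).** *Let $1\le j\le k$, and let $(\mathcal V,U)$ be $(j,\sigma)$-free with $\mathcal V\ne\emptyset$. There is a distribution $\lambda$ on $\mathcal V$ such that, with*
$$g(x)=\mathbb E_{f\sim\lambda}\psi(\sigma f(x)),\qquad U'=\{x\in U:g(x)<\theta\},$$
*the pair $(\mathcal V,U')$ is $(j-1,-\sigma)$-free.*

*Proof.* Let $\mathcal P$ be the finite set of $(j-1,-\sigma)$-patterns in $(\mathcal V,U)$. If it is empty, any $\lambda$ works. Otherwise, write $P\to Q$ when $\sigma f(x)<\beta$ for some function $f$ of $P$ and some point $x$ of $Q$.

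For any $P_1,\dots,P_w\in\mathcal P$, not necessarily distinct, there are indices $i\ne i'$ with $P_i\to P_{i'}$. If there were none, prefixing the indices of each $P_i$ by $i$ would give a $(j,\sigma)$-pattern.

Draw the $P_i$ independently from any distribution $\nu$. The union bound gives $\Pr(P_1\to P_2)\ge w^{-2}$, so some $P$ satisfies $\Pr_{Q\sim\nu}(P\to Q)\ge w^{-2}$. By the minimax theorem, there is a distribution $\pi$ with
$$\Pr_{P\sim\pi}(P\to Q)\ge w^{-2}\qquad\text{for every }Q\in\mathcal P.$$

Let $\lambda$ be the law of the function at a uniformly random index of $P\sim\pi$. When $P\to Q$, at least one of the $w^{2(j-1)}$ function–point pairs has $\psi(\sigma f(x))=1$. The average of $g$ over the points of any $Q$ is therefore at least $w^{-2j}\ge\theta$. Hence every $Q$ has a point outside $U'$. $\blacksquare$

Fix in advance one such $\lambda$ for every admissible $(\mathcal V,U,j,\sigma)$. For a tuple $C\in U^s$, let
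$$\mathcal V_C=\{f\in\mathcal V:\sigma f\ge\gamma\text{ on }C\}.$$
When this set is nonempty, let $\lambda_C,g_C,U_C$ be the objects that Lemma IV.2 assigns to $(\mathcal V_C,U,j,\sigma)$. The tuple $C$ plays the role of a core-set: any node that receives it can reconstruct the region $U_C$.

**Lemma IV.3 (Covering).** *In the setting of Lemma IV.2, let $\emptyset\ne A\subseteq U$, and suppose that $\sigma f^*\ge\gamma$ on $A$ for some $f^*\in\mathcal V$. Then there are $C_1,\dots,C_s\in A^s$ with $A\subseteq U_{C_1}\cup\dots\cup U_{C_s}$.*

*Proof.* Every $\mathcal V_C$ with $C\in A^s$ contains $f^*$. Let $\mu$ be a distribution on $A$. For $f\in\mathcal V_C$ the function $\psi(\sigma f)$ vanishes on $C$. By (2), some $C\in A^s$ thus satisfies $\mathbb E_\mu\psi(\sigma f)\le\theta/3$ for all $f\in\mathcal V_C$. In particular, $\mathbb E_\mu g_C\le\theta/3$.

By the minimax theorem, there is a distribution $\xi$ on $A^s$ with $\mathbb E_{C\sim\xi}\,g_C(x)\le\theta/3$ for every $x\in A$. Draw $s$ independent pairs $(C_i,f_i)$, with $C_i\sim\xi$ and then $f_i\sim\lambda_{C_i}$. Jensen's inequality, conditionally on the $C_i$, and (3) give
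$$\mathbb E\max_{x\in A}\frac1s\sum_ig_{C_i}(x)\le\mathbb E\max_{x\in A}\frac1s\sum_i\psi(\sigma f_i(x))\le\frac{2\theta}3.$$
For some outcome, therefore, every $x\in A$ has $g_{C_i}(x)<\theta$ for at least one $i$. $\blacksquare$

### B. Algorithm description

The basic routine separates the positive samples of a node $p$ from the negative samples of a node $q$. Informally, one node covers its samples by a few regions of smaller depth. Everything outside these regions can be given the opposite label. Inside each region, the other node takes its turn.

> **Algorithm 1: $\mathrm{Separate}_{pq}(\mathcal V,U,j,\sigma)$**
>
> 1. If $j=0$, return the constant $+1$.
> 2. The speaker is $p$ if $\sigma=+1$, and $q$ otherwise. Let $A$ be its points in $U$ with label $\sigma$. It posts a bit telling whether $A$ is empty. If so, return the constant $-\sigma$.
> 3. The speaker posts $C_1,\dots,C_s$ from Lemma IV.3.
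> 4. In parallel, compute $h_i=\mathrm{Separate}_{pq}(\mathcal V_{C_i},U_{C_i},j-1,-\sigma)$ for $i\in[s]$.
> 5. Return the classifier whose value at $x$ is $h_i(x)$ for the least $i$ with $x\in U_{C_i}$, and is $-\sigma$ if there is no such $i$.

The network computes $h_{pq}=\mathrm{Separate}_{pq}(\mathcal F,X,k,+1)$ in parallel for all ordered pairs, including $p=q$, and outputs
$$h=\max_p\min_qh_{pq}.$$
A node with nothing to post in a phase posts a dummy bit.

### C. Algorithm analysis

**Theorem IV.4.** *Let Assumption IV.1 hold, and suppose that $\mathcal F$ does not realize $G_{k,w}$ with margin $\beta<\gamma$. There is a protocol with at most $k$ phases and cost at most $3n^2s^{k+1}$ that is correct on all finite data sets separable with margin $\gamma$. For binary classes the cost is $n^2w^{O(k^2)}$.*

*Proof.* We prove correctness, bound the cost, and then remove the finiteness assumption.

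Let $f^*$ separate all the data. In every call, $f^*\in\mathcal V$ and $(\mathcal V,U)$ is $(j,\sigma)$-free. This holds initially and is preserved by Lemma IV.2. We claim that each call labels correctly the positive points of $p$ and the negative points of $q$ that lie in $U$.

If $j=0$, freeness forces $U=\emptyset$. If $j>0$, the points lying in some $U_{C_i}$ are labeled correctly by induction. By Lemma IV.3, all remaining points have label $-\sigma$. This proves the claim. At a positive point of $p$ we thus have $\min_qh_{pq}=1$. At a negative point of $q$ we have $h_{pq}=-1$ for every $p$. So $h$ is correct.

Each recursion level takes one phase. For each pair of nodes, at most $1+s+\dots+s^{k-1}\le2s^{k-1}$ calls post anything, and each posts at most $s^2+1$ letters. Adding at most $nk$ dummy bits gives the stated cost. For binary classes take $\beta=1/2$; then (1) allows $s=w^{O(k)}$.

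Now let $X$ and $\mathcal F$ be arbitrary. For each finite $Y\subseteq X$, keep one separating function for each separable data set on $Y$. The construction gives a protocol $\Pi_Y$ with the same $s$. Take an ultrafilter on the finite subsets of $X$ that contains $\{Y:Y\supseteq Y_0\}$ for every finite $Y_0$.

For given local data and a given record, there are only finitely many words within the cost bound. Define each word, each stopping decision and each output value $h(x)$ as the ultrafilter limit of those of $\Pi_Y$. A run on a finite data set, together with its labels on that set, involves finitely many such values. It therefore coincides with the run of some $\Pi_Y$ whose domain contains the data, and is correct. $\blacksquare$

## V. Lower bounds

### A. Reduction to uniform dialogues

We give node 1 only positive samples, node 2 only negative samples, and the other nodes nothing. The words of the other nodes are then functions of the record.

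A protocol thus becomes a *dialogue*, in which two nodes speak one at a time. A message is a word made of the speaker's samples and of *symbols* from a finite alphabet. The record determines the next speaker, the end of the dialogue and the classifier. A *packet* is a message that contains at least one sample.

Given points $x_a$ with $a\in[w]^k$, a dialogue can be run on sets of indices: to send a point, a node sends the least of its indices representing that point.

An *isomorphism* between subsets of $\mathbb N^k$ is a bijection that preserves $\delta$ and the lexicographic order. An isomorphic image of a set is a *copy* of it. We use the Ramsey theorem for convexly ordered ultrametric spaces in the following form.

**Lemma V.1 ([14]).** *For finite $Y,Z\subset\mathbb N^k$ and any $r$, there is $w$ such that every $r$-coloring of the copies of $Y$ in $[w]^k$ admits a copy of $Z$ in which all copies of $Y$ have the same color.*

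Call a dialogue *uniform* if its rules commute with isomorphisms. That is, transporting the record and the speaker's input by a common isomorphism transports the next message. Transporting the record does not change who speaks or whether the dialogue ends. Transporting the record together with a test point does not change the label of that point. Symbols are left fixed.

**Lemma V.2.** *Fix $k$, $q$, a symbol alphabet and a bound on the length of the record. For large enough $w$, every dialogue on $[w]^k$ within these bounds is uniform on some copy of $[q]^k$.*

*Proof.* For each $Y\subseteq[w]^k$ with $|Y|\le q^k$, name its elements by their ranks. Tabulate the rules of the dialogue for all inputs, bounded-length records and test points drawn from $Y$, marking unspecified or overlong messages as undefined. The number of possible tables does not depend on $w$.

Color $Y$ by its table, and apply Lemma V.1 successively to the finitely many isomorphism types. In the resulting copy of $[q]^k$, isomorphic subsets have equal tables. Since isomorphisms preserve ranks, this is uniformity. $\blacksquare$

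### B. Hard data sets

Fix $q\ge2$. We define families $\mathcal I_j$ of pairs $(A,B)$ of subsets of $[q]^{j+2}$. The family $\mathcal I_0$ consists of the pairs $(\{a\},\{b\})$ with $\delta(a,b)=1$. For $j\ge1$, the pairs in $\mathcal I_j$ are
$$A=\bigcup_{i\in[q]}\{i\}\times A_i,\qquad B=\{i^*\}\times B',\tag{4}$$
where each $A_i$ is the second component of some pair in $\mathcal I_{j-1}$, and $(B',A_{i^*})\in\mathcal I_{j-1}$. So the holder of $A$ has data in $q$ branches, only one of which matters, and in that branch the roles are reversed.

By induction, $|A|=q^{\lceil j/2\rceil}$ and $|B|=q^{\lfloor j/2\rfloor}$. All first components in $\mathcal I_j$ are isomorphic, and so are all second components.

Moreover, each pair has an index $t\notin A\cup B$ such that $\delta(t,\cdot)$ is odd on $A$ and even on $B$. For $j=0$, change the second coordinate of $b$. For $j\ge1$, prefix $i^*$ to the index for $(B',A_{i^*})$. Hence, in any realization of $G_{j+2,q}$ with margin $\gamma$, the function $f_t$ separates the positive points indexed by $A$ from the negative points indexed by $B$.

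**Lemma V.3.** *No uniform dialogue on $[q]^{j+2}$ has all the following properties on every $(A,B)\in\mathcal I_j$:*

1. *each packet contains fewer than $q$ samples;*
2. *the senders of the packets form a subsequence of the alternating sequence of length $j$ that starts with the holder of $A$;*
3. *the output is constant on $A$ and takes the opposite value on $B$.*

*Proof.* Each node's input has a single isomorphism type. By uniformity, the record before the first packet is the same on all inputs. The sender of that packet, and the ranks of its samples within the sender's input, are also the same on all inputs.

If $j=0$, no sample is sent. All singletons are isomorphic, so the output is constant, contradicting property 3.

Let $j\ge1$. If the first packet comes from the holder of $A$, its samples meet fewer than $q$ branches. Their ranks determine these branches, so one branch $i^*$ is missed on every input. In all other cases take $i^*=1$.

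Fix the sets $A_i$ for $i\ne i^*$. Through (4), the dialogue now runs on all pairs $(B',A_{i^*})\in\mathcal I_{j-1}$. Regard indices outside branch $i^*$ as symbols. The new dialogue is uniform, since any isomorphism inside the branch extends by the identity outside it.

If the first packet came from the holder of $A$, it now consists only of symbols. In every case, the senders of the remaining packets form a subsequence of the alternating sequence of length $j-1$ that starts with the holder of $B'$. This contradicts the lemma for $j-1$. $\blacksquare$

**Theorem V.4.** *Let $N\ge2$.*

1. *If $\kappa_\gamma=\infty$, every correct protocol of finite cost posts at least $\lfloor\log_2N\rfloor$ samples on some input.*
2. *If protocols with at most $R$ phases achieve a cost bounded independently of $N$, then $R\ge\kappa_\gamma-2$.*
3. *If $\mathcal F$ is binary with infinite VC dimension, every correct protocol of finite cost posts at least $\lfloor N/2\rfloor$ samples on some input.*

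*Proof.* For the first statement, suppose that at most $m=\lfloor\log_2N\rfloor-1$ samples are posted. Send the words letter by letter, with separator symbols. Each packet then has one sample, and the senders form a subsequence of an alternating sequence of length $2m$. Take $q=2$ and $j=2m$, so that the hard inputs have at most $2^{m+1}\le N$ samples. Realize $G_{j+2,w}$ with $w$ as in Lemma V.2. The resulting uniform dialogue contradicts Lemma V.3.

For the second, let the cost be at most $m$. The $R$ phases can be simulated by $R+1$ alternating messages, where message $t$ carries its sender's words of phases $t-1$ and $t$, when these exist. If $\kappa_\gamma\ge R+3$, the same argument gives a contradiction with $q=m+2$ and $j=R+1$.

For the third, index a large shattered set by $[w]$. Lemma V.2 with $k=1$ gives a uniform dialogue on $[N]$. Label the odd indices positive and the even indices negative. If neither $i$ nor $i+1$ is posted, the map that fixes the posted indices and sends $i$ to $i+1$ is an isomorphism. These two indices then receive the same label, which is incorrect. So one of every two consecutive indices is posted. $\blacksquare$

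The first and third bounds count samples only. They hold even if the number of additional bits is an arbitrary function of $N$.

### C. Randomized protocols

Shared random coins do not make the cost bounded when all cographs are realized. This follows from standard round elimination [15].

**Proposition V.5.** *If $\kappa_\gamma=\infty$, a public-coin protocol that is correct with probability at least $3/4$ on every input has cost $\Omega(\log N/\log\log N)$.*

*Proof.* A protocol of cost $m$ gives $R=m+1$ alternating messages. On $[q]^{R+2}$ each can be encoded with $L=O(m^2\log q)$ bits. Give $\mathcal I_0$ the uniform distribution. For $\mathcal I_j$, draw $q$ independent pairs $(B_i,A_i)$ from $\mathcal I_{j-1}$ and a uniform $i^*$, and put $B'=B_{i^*}$ in (4).

Fix the coins without lowering the success probability. The first message $M$ depends only on $A$, so $\sum_iI(M;A_i,B_i)\le L$. By Pinsker's inequality, the law of $(M,(A_i,B_i))$ is within total variation $\sqrt{L/q}$ of the product of its marginals, on average over $i$.

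To solve an input from $\mathcal I_{j-1}$, the nodes draw $i^*$ and $M$ publicly. The holder of $A_{i^*}$ draws the other branches conditionally on $(M,A_{i^*})$, arbitrarily if this event is null, and the dialogue continues. This removes one message and loses at most $\sqrt{L/q}$ in success probability.

After $R$ steps the classifier is independent of the input, and by symmetry it succeeds on $\mathcal I_0$ with probability at most $1/2$. Thus $R\sqrt{L/q}\ge1/4$, which is false for $q=Km^5$ with a large constant $K$. The hard inputs must therefore have more than $N$ samples, which gives $\log N=O(m\log m)$. $\blacksquare$

## VI. The classification

**Theorem VI.1 (Trichotomy).** *Let $\mathcal F$ be any binary class and fix $n\ge2$. Exactly one of the following holds.*

1. *Some cograph is not realized. Then $c(N)=\Theta(1)$, and the least number of phases that allows bounded cost lies between $\kappa-2$ and $\kappa+1$.*
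2. *Every cograph is realized and the VC dimension is finite. Then $c(N)=\Theta(\log N)$.*
3. *The VC dimension is infinite. Then $c(N)=\Theta(N)$.*

*Proof.* The cases are exclusive by Remark III.1, and Theorem V.4 gives the lower bounds. In the first case some $G_{\kappa+1,w}$ is not realized, so Theorem IV.4 applies. In the third case the nodes can post all their data.

For the second case we recall the boosting protocol of [6], [7]. Each sample starts with weight one. In each phase, every node posts a subset of its samples such that any function correct on the subset errs on at most $1/8$ of its local weight. By the $\epsilon$-net theorem [13, Ch. 28], the size of this subset is bounded in terms of the VC dimension. A fixed rule selects a function correct on everything posted, and the weights of its errors are doubled.

After $T$ phases each node's total weight is at most $N(9/8)^T$. A sample misclassified in at least half of the phases has weight at least $2^{T/2}$. This is impossible for $T>4\log_2N$, so the majority vote is correct. $\blacksquare$

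The same obstruction governs real-valued classes.

**Theorem VI.2 (Margins).** *Under Assumption IV.1, the cost is bounded independently of $N$ for every margin $\gamma\in(0,1]$ if and only if $\kappa_\gamma<\infty$ for every $\gamma\in(0,1]$.*

*Proof.* Apply Theorem IV.4 with $\beta=\gamma/2$ for sufficiency, and Theorem V.4 for necessity. $\blacksquare$

## VII. Examples

### A. Linear classifiers

With a Euclidean margin $\gamma$, running the perceptron on posted errors has cost $O(n/\gamma^2)$. The margin problem that motivates [1] therefore has finite cograph depth, uniformly in the dimension.

Without a margin, even half-planes realize every cograph. Suppose that two graphs are realized by points and nonvertical lines, with strict signs off the diagonal and with "above" meaning positive. Map the two configurations, indexed by $e=\pm1$, by
$$(u,v)\mapsto\big(e+\eta u,\ \sigma(1+2e\eta u)+\eta^2v\big),\qquad\eta>0.$$
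This preserves the signs within each configuration. As $\eta\to0$, its points tend to $(e,\sigma)$ and its lines to $v=\sigma(2eu-1)$. For small $\eta$, all signs between the two configurations therefore equal $\sigma$. We obtain the join for $\sigma=1$ and the disjoint union for $\sigma=-1$.

Hence half-planes have $c(N)=\Theta(\log N)$. For deterministic protocols this removes the lower-order loss in the bound of [8].

### B. One box and two boxes

An axis-parallel box is learned in one phase by posting the extreme positive samples. Unions of two boxes in the plane require $\Theta(\log N)$.

To see this, let $u(a)$ be the lexicographic rank of $a\in[w]^k$. Let $v(a)$ be its rank when the order is reversed in all even positions. Put $x_a=(u(a),v(a))$, and let $f_a$ be positive on the upper-right and lower-left quadrants at $x_a$, clipped to a large square. The two orders agree on $a,b$ exactly when $\delta(a,b)$ is odd, so this realizes $G_{k,w}$. The same construction applies to decision trees of depth two.

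### C. Weighted votes of decision stumps

Consider the classifiers on $\mathbb R^d$ of the form
$$x\mapsto\operatorname{sign}\Big(\alpha_0+\sum_{i=1}^r\alpha_i\mathbf 1[x(m_i)\le z_i]\Big),$$
with arbitrary weights $\alpha_i$, coordinates $m_i$ and thresholds $z_i$. For $r,d\ge2$ this class has no finite mistake bound and is not intersection-closed.

**Corollary VII.1.** *For fixed $r$, $d$ and $n$, this class can be learned in $r+2$ phases with cost independent of $N$.*

*Proof.* We show that $\kappa\le r+1$. Otherwise, let $k=r+2$ and realize $G_{k,w}$ with $w$ large. By repeated use of Lemma V.1, pass to a copy of $[2]^k$ on which:

- all $f_a$ use the same coordinates and the same Boolean threshold function $F$ of their $r$ comparisons;
- the comparisons made by $f_a$ at $x_b$, for $a\ne b$, depend only on $j=\delta(a,b)$ and on whether $a<b$.

Call the two resulting comparison vectors $y_j,y'_j\in\{0,1\}^r$. Then $F(y_j)=F(y'_j)=(-1)^{j-1}$.

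Fix one comparison and write it as $u_b\le z_a$. Suppose that it holds in both orientations at level $j$ but fails in some orientation at a deeper level. Take failing pairs $(a,b)$ and $(a',b')$ in two branches that split at level $j$. Then
$$z_a<u_b\le z_{a'}<u_{b'}\le z_a,$$
which is impossible. Likewise, a comparison that fails in both orientations at level $j$ fails at all deeper levels.

Each coordinate of $y_j+y'_j$ is thus constant once it reaches $0$ or $2$, so it changes at most once. Since $k=r+2$, some $j$ has $y_j+y'_j=y_{j+1}+y'_{j+1}$. Two positive and two negative inputs of $F$ then have the same midpoint, which a threshold function does not allow. $\blacksquare$

## VIII. Conclusions

Every class of finite VC dimension has small summaries of its data, but a network can find one by a bounded exchange exactly when the class omits a cograph. Otherwise logarithmic communication is necessary, and boosting attains it.

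Our bounded protocol is not claimed to be computationally efficient, and its cost grows quadratically with the number of nodes. We do not know whether omitting a cograph also allows boundedly many phases with messages whose size is independent of the number of nodes. That would cover networks with a single sample per node.
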